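\documentclass[a4paper, abstract, 11pt]{scrartcl}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[english]{babel}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bft}{\mathbf{t}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfW}{\mathbf{W}}
\newcommand{\bfM}{\mathbf{M}}
\newcommand{\bfZ}{\mathbf{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
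\DeclareMathOperator{\med}{med}

\title{A Short Proof of the Characterisation of ReLU-Invariant Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and elementary proof of a theorem of Macdonald and W\"aldchen: if a locally Lipschitz $n$-parameter family of probability distributions is invariant under all ReLU layers of width $d\geq 2$, then each of its members has finite support.

The proof feeds one distribution into a network with $n+1$ free weights and evaluates $n+1$ expectations of the output. These depend on the weights through an invertible triangular matrix. Hence they fill a set of positive volume in $\R^{n+1}$, which is impossible with $n$ parameters. Only non-negative weights are used, so the theorem extends to this case, which had been left open.

Finally, we give short constructions for the accompanying reverse result.
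\end{abstract}

\section{Introduction}

Neural networks are often evaluated on inputs that are noisy or only partly known. If the input of a network $f=f_L\circ\dots\circ f_1$ has distribution $\mu$, then its output has distribution
\[
  f_\ast\mu=(f_L)_\ast\cdots(f_1)_\ast\mu .
\]
One could follow this distribution exactly, by updating finitely many numbers per layer, if it stayed inside a fixed parametrised family. Practical schemes such as Assumed Density Filtering (ADF) instead replace it by a Gaussian after each layer \cite{GR18,HA15}. This causes an error even when means and covariances are matched exactly \cite{KL26}.

Macdonald and W\"aldchen \cite{MW22} showed that for ReLU networks a better choice of family does not help. As soon as the layers have two neurons, an invariant family with a locally Lipschitz parametrisation contains only finitely supported measures. Their proof, the only one we know of, projects a measure to a line, resizes pieces of the line with one network, and bends them into a polygonal arc with another. It then shows that the measure determines the arc, bounds the distance of two arcs by the Prokhorov distance of their measures, and compares Hausdorff dimensions. This takes fourteen lemmas \cite[Sections 3--5 and Appendix A]{MW22}.

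\subsection{Contribution}

We prove the same theorem in about one page. The ingredients are a recursion, a triangular matrix, and two textbook facts whose short proofs we include.

The overall plan is that of \cite{MW22}: project to a line, use a second neuron to create many degrees of freedom, and compare dimensions. Our network keeps its input in one neuron and builds a convex piecewise linear function in the other, one piece per layer. This is a variant of a construction of Hanin \cite[Theorem 2]{Han19}, see also \cite[Lemma 25]{BCW26} for non-convex functions.

What we add is a \emph{linear} way to read the weights of the network from its output distribution. We do not reconstruct the support of this distribution, but integrate fixed test functions against it. This removes the resizing, the rotations, the space of arcs, and all geometric estimates.

\subsection{Applications}

The theorem applies wherever distributions are passed through a network layer by layer. Examples are uncertainty quantification \cite{GR18}, the explanation of network decisions \cite{MWHK19}, and the training of Bayesian networks \cite{HA15}. We refer to \cite[Section 1.2]{MW22} for details.

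\subsection{Outline of the Paper}

Section~\ref{sec:result} recalls the main theorem of \cite{MW22} and its reverse. Section~\ref{sec:main} proves the main theorem from the two textbook facts, which are verified in Section~\ref{sec:lemmas}. Section~\ref{sec:reverse} treats the reverse result, and Section~\ref{sec:discussion} records what else the argument gives.

\section{Characterisation of Invariant Families of Distributions}\label{sec:result}

The setting and both theorems of this section are those of \cite[Section 2]{MW22}.

\subsection{Preliminaries}

Let $\CD(\R^d)$ be the set of Borel probability measures on $\R^d$. The Prokhorov distance $d_P(\mu,\nu)$ is the infimum of all $\epsilon>0$ such that
\begin{equation}\label{eq:prokhorov}
  \mu(B)\leq\nu(B^\epsilon)+\epsilon
  \quad\text{and}\quad
  \nu(B)\leq\mu(B^\epsilon)+\epsilon
  \quad\text{for all Borel sets }B,
\end{equation}
where $B^\epsilon$ consists of the points at distance less than $\epsilon$ from $B$. The support $\supp(\mu)$ consists of the points whose open neighbourhoods all have positive measure. We write $\varrho(x)=\max\{0,x\}$ and let $\varrho$ act on vectors entry by entry.

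\begin{definition}[Family of Distributions]
An \emph{$n$-parameter family} is a map $p\colon\Omega\to\CD(\R^d)$ on an arbitrary set $\Omega\subseteq\R^n$. The measures $p(\theta)$ are its \emph{members}. Continuity and local Lipschitz continuity of $p$ refer to the metric $d_P$.
\end{definition}

\begin{definition}[ReLU-Invariance]
A \emph{ReLU layer} is a map $f(\bfx)=\varrho(\bfW\bfx+\bfb)$ with $\bfW\in\R^{d\times d}$ and $\bfb\in\R^d$. A family is \emph{ReLU-invariant} if the pushforward $f_\ast\mu$ is a member for every member $\mu$ and every ReLU layer $f$.
\end{definition}

\subsection{The Main Result}

\begin{theorem}[Macdonald and W\"aldchen]\label{thm:main}
Every continuous ReLU-invariant $n$-parameter family $p\colon\Omega\to\CD(\R^d)$ is subject to at least one of the following restrictions.
\begin{description}
  \item[R1. Restricted Dimension:] $d=1$.
  \item[R2. Restricted Support:] Every member of $p$ has finite support.
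  \item[R3. Restricted Regularity:] $p$ fails to be locally Lipschitz continuous.
\end{description}
\end{theorem}

The reverse result says that this list cannot be shortened.

\begin{theorem}[Macdonald and W\"aldchen]\label{thm:reverse}
For each of R1, R2, and R3, some continuous ReLU-invariant family is subject to this restriction and to neither of the other two.
\end{theorem}

\subsection{High-Level Proof Strategy}

From a random variable $X\geq 0$, two neurons can compute the pair
\[
  (X,Y)\quad\text{with}\quad Y=t_1\varrho(X-a_1)+\dots+t_m\varrho(X-a_m).
\]
We fix the knots $a_1>\dots>a_m$ and vary the weights $t_j\geq0$. Since $X$ does not change, an expectation $\E[h(X)Y]$ is linear in the weights. If $h$ is a bump placed just above the knot $a_i$, then this expectation depends on $t_i$ but not on $t_1,\dots,t_{i-1}$. Thus $m$ bumps give an invertible triangular system, and an invariant family needs at least $m$ parameters.

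\section{Proof of the Main Result (Theorem~\ref{thm:main})}\label{sec:main}

A counterexample to Theorem~\ref{thm:main} would satisfy the following assumption.

\begin{assumption}\label{asm:main}
We have $d\geq2$, the $n$-parameter family $p\colon\Omega\to\CD(\R^d)$ is ReLU-invariant and locally Lipschitz continuous, and the support of some member $\mu$ contains $m=n+1$ distinct points $\bfz_1,\dots,\bfz_m$.
\end{assumption}

To refute it we use two standard facts, both proved in Section~\ref{sec:lemmas}.

\begin{lemma}[Expectations]\label{lem:expectation}
If $\varphi\colon\R^d\to[0,1]$ is Lipschitz continuous, then so is the map $\nu\mapsto\int\varphi\dd\nu$ on $(\CD(\R^d),d_P)$.
\end{lemma}

\begin{lemma}[Null Sets]\label{lem:null}
If $\Omega\subseteq\R^n$ and $\Xi\colon\Omega\to\R^{n+1}$ is locally Lipschitz continuous, then $\Xi(\Omega)$ is a Lebesgue null set.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
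Suppose that Assumption~\ref{asm:main} holds.

\medskip\noindent\emph{Step 1: The knots.}
Choose $\bfw\in\R^d$ orthogonal to none of the vectors $\bfz_i-\bfz_j$ with $i\neq j$, and so short that $\ell(\bfx)=\bfw^\top\bfx+\frac12$ maps every $\bfz_i$ into $(0,1)$. After relabelling the points we can pick numbers $a_i$ with
\[
  1=a_0>\ell(\bfz_1)>a_1>\ell(\bfz_2)>\dots>\ell(\bfz_m)>a_m=0 .
\]
Let $I_i=(a_i,a_{i-1})$, let $\bfZ\sim\mu$, and set $X=\varrho(\ell(\bfZ))$. Then $\Prob(X\in I_i)>0$, because $\ell^{-1}(I_i)$ is an open neighbourhood of $\bfz_i\in\supp(\mu)$.

\medskip\noindent\emph{Step 2: The network.}
Given $\bft\in[0,1/m]^m$, set $Y_0=0$ and $Y_k=\sum_{j=1}^k t_j\varrho(X-a_j)$. Then
\[
  Y_k=\varrho\bigl(Y_{k-1}+t_k(X-a_k)\bigr)\quad\text{for}\quad k=1,\dots,m .
\]
Indeed, if $X\leq a_k$, then $Y_{k-1}=Y_k=0$ and both sides vanish. If $X>a_k$, then the argument of $\varrho$ equals $Y_k\geq0$. Hence the ReLU layers
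\[
  f_0(\bfx)=\varrho\bigl(\ell(\bfx),0,\dots,0\bigr),
  \qquad
  f_k(\bfx)=\varrho\bigl(x_1,\,x_2+t_k(x_1-a_k),\,0,\dots,0\bigr)
\]
satisfy $(f_m\circ\dots\circ f_0)(\bfZ)=(X,Y_m,0,\dots,0)$. By invariance, this vector has distribution $p(\theta_\bft)$ for some $\theta_\bft\in\Omega$.

\medskip\noindent\emph{Step 3: The expectations.}
Let $h_i(x)=\dist(x,\R\setminus I_i)$, which is positive on $I_i$ and zero elsewhere. Define $\Xi\colon\Omega\to\R^m$ by
\[
  \Xi_i(\theta)=\int\varphi_i\dd p(\theta)
  \quad\text{with}\quad
  \varphi_i(\bfx)=h_i(x_1)\min\{|x_2|,1\}.
\]
Both factors of $\varphi_i$ are Lipschitz continuous with values in $[0,1]$, and hence so is $\varphi_i$. By Lemma~\ref{lem:expectation} the map $\Xi$ is locally Lipschitz continuous.

Whenever $h_i(X)\neq0$, we have $X<1$ and thus $0\leq Y_m\leq1$. Therefore $\Xi_i(\theta_\bft)=\E[h_i(X)Y_m]$, that is,
\[
  \Xi(\theta_\bft)=\bfM\bft
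  \quad\text{with}\quad
  M_{ij}=\E\bigl[h_i(X)\,\varrho(X-a_j)\bigr].
\]
On the event $\{X\in I_i\}$, which has positive probability, $\varrho(X-a_j)$ is zero for $j<i$ and positive for $j=i$. So $\bfM$ is triangular with positive diagonal. Thus $\Xi(\Omega)$ contains the set $\bfM\,[0,1/m]^m$, which has positive volume in $\R^m=\R^{n+1}$. This contradicts Lemma~\ref{lem:null}.
\end{proof}

\section{Proof of Lemmas~\ref{lem:expectation} and~\ref{lem:null}: Expectations and Null Sets}\label{sec:lemmas}

The first lemma is one half of the classical comparison between the Prokhorov metric and the bounded Lipschitz metric, see \cite[Chapter 11]{Dud02}.

\begin{proof}[Proof of Lemma~\ref{lem:expectation}]
Let $K$ be a Lipschitz constant of $\varphi$ and let $\mu,\nu,\epsilon$ satisfy \eqref{eq:prokhorov}. Since $\{\varphi>s\}^\epsilon\subseteq\{\varphi+K\epsilon>s\}$, we have
\[
  \int\varphi\dd\mu
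  =\int_0^1\mu(\varphi>s)\dd s
  \leq\int_0^1\nu(\varphi+K\epsilon>s)\dd s+\epsilon
  \leq\int\varphi\dd\nu+(K+1)\epsilon .
\]
Now exchange $\mu$ and $\nu$ and take the infimum over $\epsilon$.
\end{proof}

The second lemma is the usual volume count.

\begin{proof}[Proof of Lemma~\ref{lem:null}]
Every point of $\Omega$ lies in a cube $Q$ with rational vertices such that $\Xi$ is Lipschitz continuous on $Q\cap\Omega$. There are countably many such cubes, so it suffices to treat one. Cut $Q$ into $k^n$ equal subcubes $Q'$. Each image $\Xi(Q'\cap\Omega)$ fits into a cube of side $C/k$, with $C$ independent of $k$. Hence the outer measure of $\Xi(Q\cap\Omega)$ is at most $k^n(C/k)^{n+1}$, which tends to zero as $k\to\infty$.
\end{proof}

\section{Proof of the Reverse Result (Theorem~\ref{thm:reverse})}\label{sec:reverse}

The proof of Theorem~\ref{thm:main} is complete, and we turn to the three examples. For the first two, note that if random vectors satisfy $\|V-V'\|\leq r$, then their distributions have Prokhorov distance at most $r$. Indeed, for $\epsilon>r$ we have $\{V\in B\}\subseteq\{V'\in B^\epsilon\}$, and likewise with $V$ and $V'$ exchanged.

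\subsection{Families in One Dimension}

Let $U$ be uniformly distributed on $[0,1]$ and let $\med$ denote the median of three numbers. For $(a,b,u,v)\in\R^4$ let $p(a,b,u,v)$ be the distribution of $\med(a,b,uU+v)$. Changing one parameter by $r$ changes this random variable by at most $|r|$, so $p$ is Lipschitz continuous. The member $p(0,1,1,0)$ has support $[0,1]$.

A layer $f(x)=\varrho(wx+c)$ is monotone and therefore commutes with the median. Hence
\[
  f\bigl(\med(a,b,x)\bigr)=\med\bigl(f(a),f(b),f(x)\bigr)=\med\bigl(f(a),f(b),wx+c\bigr).
\]
The second equality is trivial for $wx+c\geq0$, and otherwise both sides equal $\min\{f(a),f(b)\}$. We obtain $f_\ast p(a,b,u,v)=p(f(a),f(b),wu,wv+c)$. So $p$ is ReLU-invariant and subject to R1 only.

\subsection{Families with Finite Support}

As in \cite{MW22} we use Dirac measures. Let $d\geq2$ and $p(\bfx)=\delta_\bfx$ for $\bfx\in\R^d$. This family is Lipschitz continuous, and $f_\ast\delta_\bfx=\delta_{f(\bfx)}$. So $p$ is ReLU-invariant and subject to R2 only.

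\subsection{Families Without Local Lipschitz Continuity}

Let $d\geq2$. In place of the space-filling curves used in \cite{MW22} we quote two classical results. The metric space $(\CD(\R^d),d_P)$ is complete and separable \cite[Theorem 6.8]{Bil99}. Every non-empty complete separable metric space is a continuous image of $\N^\N$ \cite[Theorem 7.9]{Kec95}. Continued fractions give a homeomorphism between $\N^\N$ and $\Omega=(0,1)\setminus\mathbb{Q}$, so there is a continuous surjection $p\colon\Omega\to\CD(\R^d)$.

Every distribution is a member of this family. It is therefore ReLU-invariant and subject to neither R1 nor R2. By Theorem~\ref{thm:main} it is subject to R3. \qed

\section{Discussion}\label{sec:discussion}

The proof in Section~\ref{sec:main} gives more than Theorem~\ref{thm:main} in three respects.

First, Assumption~\ref{asm:main} asks for only $n+1$ points in the support. Hence R2 can be sharpened to $|\supp(p(\theta))|\leq n$ for all $\theta\in\Omega$. A link between the size of the support and the number of parameters is already indicated in \cite[Sections 2.3 and 3]{MW22}.

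Second, the vector $\bfw$ in Step 1 can be chosen with positive entries, because finitely many hyperplanes do not cover the open positive orthant. The weight matrices of $f_0,\dots,f_m$ then have no negative entries. So the theorem remains true if invariance is required only for layers with non-negative weights and arbitrary biases. This case was left open in \cite[Appendix C.1]{MW22}, as the construction there needs rotations.

Third, the Prokhorov metric enters only through Lemma~\ref{lem:expectation}. It can be replaced by any metric for which that lemma holds, such as the bounded Lipschitz metric or, for measures with finite first moment, the Wasserstein-1 metric.

Step 2 does rely on the form of $\varrho$. We have not addressed the question, also raised in \cite{MW22}, of smooth activation functions such as $\tanh$.

\end{document}
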